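# Cloning Quantum Examples: Making Copies Without Enough Data to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ copies of an unknown pure state from a known class, when can one produce another copy? For arbitrary states, and for stabilizer states, this takes as many copies as learning the state. We show that it takes far fewer for the states from which quantum algorithms learn, and we determine how many.

Quantum examples with a known marginal can be cloned from a *constant* number of copies, for every concept class. For a class of VC dimension $v$, the number of extra copies obtainable from $n$ is $\sqrt n+n/\sqrt v$, up to a factor $O(\sqrt{\log(2+n/v)})$. Quantum samples of an unknown distribution on $d$ points can be cloned from $\Theta(d^{1/3})$ copies. Learning them takes $\Theta(d)$ copies, and the analogous task for classical samples takes $\Theta(\sqrt d)$. States with real amplitudes can be cloned from $\Theta(\sqrt d)$ copies. For the last two classes we find the optimal error up to constants for all input and output sizes. For real states we also find the exact optimal fidelity when the number of extra copies is even.

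## 1 Learning, Cloning, and Quantum Examples

Does a machine that copies a quantum state need enough data to know what it is copying? Exact cloning is impossible, but one can always clone approximately by estimating the state and preparing the estimate. For arbitrary pure states in dimension $d$, nothing is much better. Werner [21] showed that the best fidelity for turning $n$ copies into $n+1$ is $(n+1)/(n+d)$. One extra copy therefore costs $\Theta(d)$ copies, as does tomography.

Learning theory deals with structured classes of states. Bansal, Caro and Mahajan [6] formulated the comparison between cloning and learning for such classes, and showed that the two costs again agree for stabilizer states. This leaves open whether they agree for other natural classes of pure states. The central case for learning theory is that of *quantum examples* [8], which are the training data of the quantum PAC model.

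We show that the two costs are far apart for quantum examples. In fact, quantum examples are easier to multiply than classical ones.

### 1.1 Formal Problem Definition

We identify a pure state with a unit vector. All domains are finite.

**Definition 1.** An $(n,n+r)$ *cloner* for a class $\mathcal S$ of pure states is a quantum channel $\Phi$ from $n$ registers to $n+r$ registers. Its *error* is the supremum, over $\psi\in\mathcal S$, of the trace distance between $\Phi(\psi^{\otimes n})$ and $\psi^{\otimes(n+r)}$. We write $\epsilon(n,r)$ for the least error of such a cloner.

The whole output is compared with the target, so it must pass every joint measurement by an observer who knows $\psi$. The *fidelity* of an output $\rho$ with a pure target $b$ is $F=\langle b,\rho b\rangle$. Their trace distance lies between $1-F$ and $\sqrt{1-F}$.

**Definition 2.** The *quantum sample* of a distribution $p$ is $\sum_y\sqrt{p_y}\,|y\rangle$. The *quantum example* of a concept $f:X\to\{0,1\}$ under a marginal $D$ is
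$$\psi_f=\sum_x\sqrt{D(x)}\,|x,f(x)\rangle .$$

We often use the fact that two families of vectors with the same Gram matrix are related by an isometry of their spans. A channel can therefore convert either family into the other exactly.

**Example 1.** Let $D$ be known, and put
$$u=\sum_x\sqrt{D(x)}\,|x\rangle|+\rangle,\qquad \varphi_f=\sum_x\sqrt{D(x)}(-1)^{f(x)}|x\rangle .$$
Then $\psi_f=(u+\varphi_f\otimes|-\rangle)/\sqrt2$, and $u$ does not depend on $f$. Expand $\psi_f^{\otimes n}$ according to the number $j$ of factors $\varphi_f\otimes|-\rangle$. The squared coefficients form the law $\mathrm{Bin}(n,1/2)$. The inner products among the normalized terms do not depend on $n$, so an isometry sends each term to its counterpart on $n+1$ registers.

The overlap of the result with $\psi_f^{\otimes(n+1)}$ is the affinity $\sum_j\sqrt{w(j)w'(j)}$ between $w=\mathrm{Bin}(n,1/2)$ and $w'=\mathrm{Bin}(n+1,1/2)$. Ten examples become eleven with fidelity above $0.97$, for every $f$ on every domain.

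Classical examples behave differently. Let $D$ be uniform on $s\gg n^2$ points and let $f$ be random. A set of $n+1$ true examples has distinct inputs with high probability. A procedure given only $n$ must therefore label an unseen input, and it is wrong half the time.

### 1.2 Summary of Results

The table gives the number of copies needed at small constant error.

| Class | Learning | One extra copy |
|---|---|---|
| Quantum examples, known marginal, VC dimension $v$ | $\Theta(v)$ | $O(1)$ |
| Quantum samples on $d$ points | $\Theta(d)$ | $\Theta(d^{1/3})$ |
| Real states in dimension $d$ | $\Theta(d)$ | $\Theta(d^{1/2})$ |
| All pure states in dimension $d$ [21] | $\Theta(d)$ | $\Theta(d)$ |

The learning column is known. Its lower bounds follow from the $\Omega(v)$ bound of Arunachalam and de Wolf [2], which holds for a fixed marginal.

Our first result shows that the VC dimension governs how many extra examples can be made.

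**Theorem 1.** *Let $\mathcal C$ be a concept class of VC dimension $v\ge1$, and consider the states $\{\psi_f:f\in\mathcal C\}$ for a known marginal $D$.*

*(a) For every $D$, $n$ and $r$, we have $\epsilon(n,r)\le r\sqrt{2/(n+1)}$.*

*(b) For every $\epsilon>0$ there is $c_\epsilon>0$, depending only on $\epsilon$, such that for every $D$ and $n\ge v$, we have $\epsilon(n,r)\le\epsilon$ whenever $r\le c_\epsilon\, n/\sqrt{v\log(2+n/v)}$.*

*(c) There is an absolute constant $C$ with the following property. If $v\ge C$, then for every $n$ there is a $D$ with $\epsilon(n,r)\ge1/4$ whenever $r\ge C(\sqrt n+n/\sqrt v)$.*

The bounds match up to constants for $n=O(v)$, which includes the whole range in which learning is impossible. For larger $n$, a factor $\sqrt{\log(n/v)}$ remains.

When the marginal is unknown, a quantum example is a quantum sample on $2|X|$ points. Conversely, the examples of a single concept already encode all quantum samples on $X$. The next theorem therefore also describes the distribution-free model, for every concept class.

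**Theorem 2.** *Consider the quantum samples of all distributions on $d$ points. For sufficiently large $d$ and all $n,r\ge1$,*
$$\epsilon(n,r)=\Theta\big(\min\{1,r/R\}\big),\qquad R=\frac{n^{3/4}}{d^{1/4}}+\frac n{\sqrt d}.$$

Measuring the clones turns $n=O(d^{1/3})$ quantum samples into $n+1$ classical samples. Starting from classical samples, this requires $n=\Omega(\sqrt d)$ [4].

Allowing negative amplitudes changes the exponent. Here we also obtain an exact counterpart of Werner's theorem. Let $P_\ell$ be the Gegenbauer polynomials of the unit sphere in $\mathbb R^d$, normalized so that $P_\ell(1)=1$. Define $w_j$ by $t^j=\sum_\ell w_j(\ell)P_\ell(t)$.

**Theorem 3.** *Consider all unit vectors in $\mathbb R^d$, where $d\ge2$. For all $n,r\ge1$,*
$$\epsilon(n,r)=\Theta\big(\min\{1,r\sqrt d/n\}\big).$$
*For even $r$, the optimal worst-case fidelity is exactly $\big(\sum_\ell\sqrt{w_n(\ell)w_{n+r}(\ell)}\big)^2$.*

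The constants in Theorems 2 and 3 are absolute.

### 1.3 Open Directions

**Large samples.** The logarithm in Theorem 1(b) comes from a covering argument, and the cloner it describes is not efficient.

> *Can the logarithm be removed? Can the cloner be implemented efficiently with an empirical risk minimization oracle?*

**Mixed states.** Our arguments rely on Gram matrices, so they apply only to pure states.

> *Can real density matrices be cloned from quadratically fewer copies than are needed to learn them?*

### 1.4 Related Work

The closest work is [6]. It proves that stabilizer states are as hard to clone as to learn, using a connection to classical *sample amplification*. Fanizza, Grinko, Scharnhorst and Spilecki [13] study optimal cloning of mixed states.

Sample amplification is the task of turning $n$ independent draws into $n+r$. It was introduced by Axelrod, Garg, Sharan and Valiant [4] and developed in [3]. For distributions on $d$ points, $r=\Theta(n/\sqrt d)$ is optimal [4]. This separates cloning from learning for commuting mixed states, but the procedures do not preserve superpositions. We use coherent versions of two techniques from [4]: hiding synthetic draws by a shuffle, and detecting them by counting distinct elements.

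Cloning of real states has been studied for one input copy [20]. For $d=2$ it is equivalent to phase-covariant qubit cloning [12]. Chiribella and Yang [10] analyze phase-covariant cloners asymptotically in fixed dimension, where affinities like the one in Example 1 appear. Applying the qubit cloner factor by factor already gives a quadratic saving for products of real qubits. We know of no earlier separation for the classes in Theorems 1–3.

That $n$ quantum queries can reveal more than $n$ labels goes back to van Dam [11]. The pseudorandomness of subset states [16, 19] gives polynomial lower bounds for cloning quantum samples. The Fourier and random-walk descriptions of Gram matrices that we use appear in lower bounds for quantum learning [1, 2, 17].

Theorem 1(b) uses the $Q$-aggregation estimator of Dai, Rigollet and Zhang [5]. Its error term is the quantity in the second-order Stein formula studied by Bellec and Zhang [7].

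## 2 Algorithms and Proof Overview

### 2.1 Appending and Shuffling

Three of our cloners follow one scheme. Let $\Pi$ be the projector onto the symmetric subspace. It is the average of all permutations of the registers, so it acts as a coherent shuffle.

> **Algorithm 1: Append and Shuffle.**
> **Parameter:** a linear map $W$ that appends one or two registers.
> 1. Write $B=\Pi W=\sum_i s_i|\beta_i\rangle\langle\alpha_i|$ in singular value form, with all $s_i>0$.
> 2. Apply the partial isometry $V=\sum_i|\beta_i\rangle\langle\alpha_i|$, completed arbitrarily to a channel.

The appended register may be a poor guess at $\psi$. After the shuffle, the component along $\psi$ adds constructively over all positions. The other components land in different positions and are mutually orthogonal, so they shrink. Passing from $B$ to $V$ restores the norm without knowledge of how good the guess was.

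**Known marginal.** We append the state $u$ of Example 1.

**Real states.** We append $\Omega=d^{-1/2}\sum_y|y,y\rangle$, which has the same overlap with $\psi\otimes\psi$ for every real $\psi$.

**Quantum samples.** In superposition, we append the quantum sample of a smoothed empirical distribution, which adds $n/d$ to every count. To see where $d^{1/3}$ comes from, let $p$ be uniform on $s$ unknown points. Empirical draws can be hidden once there are collisions, that is, when $n\gg\sqrt s$. A uniform superposition can be hidden when $n\gg d/s$. If $n\gg d^{1/3}$, one of these conditions holds for every $s$.

### 2.2 Using the Concept Class

For $n\ge v$, we convert the examples into a smaller number of copies of $\varphi_f$, together with the quantum sample of a Gaussian whose mean is proportional to $\varphi_f$. Adding examples then amounts to multiplying this mean by $1+\eta$.

We do so with the change of variables $x\mapsto x+\eta\hat\theta(x)$, where $\hat\theta$ estimates the mean. By Stein's identity, the Jacobian cancels the first-order effect of the estimation error. For a Lipschitz estimator, the remaining loss is of order $\eta^2v\log(2+n/v)$.

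### 2.3 Lower Bounds

For symmetric families, $\psi^{\otimes n}$ decomposes into Fourier levels. The level plays the role of the number of distinct points in a classical sample. We show that a cloner cannot usefully raise it. Cloning fails once the $r$ extra copies would move the mean level by several standard deviations.

## 3 Proofs: Common Tools

### 3.1 Tools for Upper Bounds

**Lemma 1.** *The error $\epsilon(n,r)$ is nondecreasing in $r$ and nonincreasing in $n$. For every positive integer $k$, $\epsilon(n,kr)\le k\,\epsilon(n,r)$.*

*Proof.* One can discard surplus outputs, or leave surplus inputs untouched. For the last claim, apply the cloner $k$ times, each time to $n$ of the current registers. Channels contract trace distance, so the errors add. ∎

Consequently, to prove $\epsilon(n,r)=\Theta(\min\{1,r/R\})$ for all $r\ge1$, it suffices to show two things: $\epsilon(n,1)=O(1/R)$, and $\epsilon(n,r_0)=\Omega(1)$ for some $r_0=O(1+R)$.

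**Lemma 2.** *Let $B$ be a linear map, and let $V$ be its partial isometry as in Algorithm 1. Let $a,b$ be unit vectors with $c=\langle b,Ba\rangle>0$, and put*
$$\Delta=\frac{\|Ba\|^2+\|B^\dagger b\|^2-2c^2}{c^2}.$$
*Any channel having $V$ as a Kraus operator maps $a$ to within trace distance $\sqrt{2\Delta}$ of $b$.*

*Proof.* Let $H=\begin{pmatrix}0&B^\dagger\\B&0\end{pmatrix}$ and $z=(a,b)/\sqrt2$. The spectral measure of $H$ at $z$ has mean $c$ and variance $c^2\Delta/2$. By Chebyshev's inequality, it gives mass at most $\Delta/2$ to $(-\infty,0]$. Since $\operatorname{sgn}H=\begin{pmatrix}0&V^\dagger\\V&0\end{pmatrix}$,
$$\operatorname{Re}\langle b,Va\rangle=\langle z,(\operatorname{sgn}H)z\rangle\ge1-\Delta .$$
The fidelity is at least $|\langle b,Va\rangle|^2\ge1-2\Delta$. ∎

Let $\xi$ be a vector on $n+1$ registers that is symmetric in the first $n$. Then $\Pi\xi$ is the average of the $n+1$ vectors obtained by exchanging the last register with register $i\in\{1,\dots,n+1\}$. Writing $S$ for the swap of the last two registers, we get
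$$\|\Pi\xi\|^2=\frac{\|\xi\|^2+n\langle\xi,S\xi\rangle}{n+1}.\tag{1}$$

### 3.2 Tools for Lower Bounds

The next lemma is the standard dual bound on average fidelity [9, 14]. We include its short proof.

**Lemma 3.** *Let $\theta\sim\pi$, let $a_\theta,b_\theta$ be unit vectors, and let $\sigma$ be positive definite on a finite-dimensional space containing the $a_\theta$. Let $K$ be the operator on $L^2(\pi)$ with kernel*
$$K(\theta,\theta')=\langle b_\theta,b_{\theta'}\rangle\,\langle a_{\theta'},\sigma^{-1}a_\theta\rangle .$$
*For every channel, the average fidelity of the image of $a_\theta$ with $b_\theta$ is at most $\|K\|\operatorname{tr}\sigma$.*

*Proof.* Let $A_i$ be the Kraus operators, and put $E_\theta=|b_\theta\rangle\langle a_\theta|\sigma^{-1/2}$. In the Frobenius inner product, $\langle b_\theta,A_ia_\theta\rangle=\langle E_\theta,A_i\sigma^{1/2}\rangle$. The Gram kernel of the $E_\theta$ is $K$. Hence
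$$\sum_i\mathbb E\,|\langle b_\theta,A_ia_\theta\rangle|^2\le\|K\|\sum_i\|A_i\sigma^{1/2}\|_F^2=\|K\|\operatorname{tr}\sigma.\qquad∎$$

One family gives the lower bounds in both Theorems 1 and 2. For integers $s\ge1$, $q\ge2$ and a weight $\beta\in(0,1]$, let
$$\psi_f=\sqrt{1-\beta}\,|\bot\rangle+\sqrt{\beta/s}\sum_{x=1}^s|x,f(x)\rangle,\qquad f\in\mathbb Z_q^s .$$

**Proposition 1.** *Define $\tau>0$ by*
$$\tau^2=\frac n\beta\Big(\frac1q+1-\beta+\frac{\beta n}s\Big).$$
*If $\beta n\le s/4$ and $32\tau\le n$, then this family has $\epsilon(n,\lceil32\tau\rceil)\ge1/4$.*

*Proof.* Let $r=\lceil32\tau\rceil\le n$ and $m=n+r$.

*Step 1: a random walk.* Start a walk on $\mathbb Z_q^s$ at $Z_0=0$. At each step, with probability $\beta$, pick a uniform coordinate and add to it a uniform element of $\mathbb Z_q$. Let $p_j$ be the law of $Z_j$, and let $\chi_z(f)=e^{2\pi i\langle z,f\rangle/q}$. Then
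$$\langle\psi_f,\psi_g\rangle=1-\beta+\frac\beta s\,|\{x:f(x)=g(x)\}|=\mathbb E\,\chi_{Z_1}(g-f).$$
It follows that the vectors $\psi_f^{\otimes j}$ have the same Gram matrix as the vectors $\sum_z\sqrt{p_j(z)}\,\chi_z(f)|z\rangle$. We work with the latter.

Let $T_j$ be the number of distinct coordinates picked in $j$ steps. Given the set of these coordinates, $Z_j$ is uniform on them and zero elsewhere. Its Hamming weight $|Z_j|$ is therefore $\mathrm{Bin}(T_j,1-1/q)$. For the same reason, $|Z_j+\mu|$ stochastically dominates $|Z_j|$ for every fixed $\mu$.

*Step 2: the dual bound.* Let $\kappa$ be a positive nonincreasing function. Apply Lemma 3 with uniform $f$ and with $\sigma$ diagonal, having entries $p_n(z)/\kappa(|z|)$ on the support of $p_n$. The kernel is
$$K(f,g)=\sum_{z:\,p_n(z)>0}\ \sum_{z'}\kappa(|z|)\,p_m(z')\,\chi_{z-z'}(f-g).$$
Its eigenvalues are the coefficients of the characters. The coefficient of $\chi_\mu$ is nonnegative and at most $\mathbb E\,\kappa(|Z_m+\mu|)\le\mathbb E\,\kappa(|Z_m|)$. So every cloner has average fidelity
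$$F\le\mathbb E\big[1/\kappa(|Z_n|)\big]\cdot\mathbb E\big[\kappa(|Z_m|)\big].\tag{2}$$

*Step 3: separating the weights.* Let $j\le2n$. Since $\mathbb ET_j\le\beta j\le s/2$,
$$\mathbb ET_{j+1}-\mathbb ET_j=\beta(1-\mathbb ET_j/s)\ge\beta/2.$$
Hence $\mathbb E|Z_m|-\mathbb E|Z_n|\ge\beta r/4\ge8\beta\tau$.

Given all steps but one, $T_j$ is a constant plus a Bernoulli variable with mean $\beta(1-T'/s)$, where $T'$ is distributed as $T_{j-1}$. The Efron–Stein inequality gives $\operatorname{Var}T_j\le\beta j(1-\beta+\beta j/s)$. Therefore
$$\operatorname{Var}|Z_j|\le\frac{\beta j}q+\operatorname{Var}T_j\le4\beta^2\tau^2 .$$

Let $\ell_0$ be the midpoint of the two means. By Chebyshev's inequality, the events $|Z_n|>\ell_0$ and $|Z_m|\le\ell_0$ each have probability at most $1/4$. Take $\kappa=3$ up to $\ell_0$ and $\kappa=1$ beyond it. Then (2) gives $F\le\frac12\cdot\frac32=\frac34$, so the error is at least $1/4$. ∎

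We record one choice of parameters for which both hypotheses hold:
$$7168\le s\le4n,\quad q=2,\quad\beta=\frac s{4n},\qquad\text{which gives}\quad\tau^2\le\frac{7n^2}s.\tag{3}$$

## 4 Proofs: Quantum Examples with a Known Marginal

### 4.1 Upper Bound

*Proof of Theorem 1(a).* Use Algorithm 1 with $Wa=a\otimes u$. In Lemma 2, take $a=\psi_f^{\otimes n}$ and $b=\psi_f^{\otimes(n+1)}$. Then $c=\langle\psi_f,u\rangle=1/\sqrt2$ and $B^\dagger b=ca$. By (1), $\|Ba\|^2=(1+nc^2)/(n+1)$. Thus
$$\Delta=\frac{1-c^2}{(n+1)c^2}=\frac1{n+1}.$$
Lemmas 1 and 2 give the claim. ∎

The same bound holds for arbitrary noisy labels, since then $c\ge1/\sqrt2$.

### 4.2 Upper Bound in Terms of the VC Dimension

For $\theta\in\mathbb R^X$, let $\gamma_\theta\in L^2(\mathbb R^X)$ be the square root of the density of $N(\theta,I)$. Then $\langle\gamma_\theta,\gamma_{\theta'}\rangle=e^{-\|\theta-\theta'\|^2/8}$.

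**Lemma 4.** *Let $\theta_1,\dots,\theta_M\in\mathbb R^X$ and $\eta\ge0$. There is a unitary $U$ on $L^2(\mathbb R^X)$ such that, whenever $\min_j\|\theta-\theta_j\|^2\le b$,*
$$\langle\gamma_{(1+\eta)\theta},U\gamma_\theta\rangle\ge\exp\big(-\eta^2(8\ln M+b)\big).$$

*Proof.* *Step 1: the estimator.* For a probability vector $w$, write $\theta_w=\sum_jw_j\theta_j$. Given $x$, let $w$ minimize the $Q$-aggregation objective
$$Q_x(w)=\tfrac12\|x-\theta_w\|^2+\tfrac12\sum_jw_j\|x-\theta_j\|^2,$$
and set $\hat\theta(x)=\theta_w$.

Let $h(y)=\min\{\sum_jw_j\|\theta_j\|^2:\theta_w=y\}$, with $h=+\infty$ outside the convex hull of the $\theta_j$. This is a closed convex function. Expanding $Q_x$ shows that $\hat\theta(x)$ is the unique minimizer of $\frac12\|y-2x\|^2+\frac12h(y)$. Thus $\hat\theta$ is a proximal map evaluated at $2x$. It is therefore $2$-Lipschitz and is the gradient of a convex function. Almost everywhere, its Jacobian $J$ is symmetric and satisfies $0\preceq J\preceq2I$.

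*Step 2: its risk.* Let $x=\theta+g$ with $g\sim N(0,I)$, and define
$$G=\langle g,\hat\theta-\theta\rangle,\qquad A=\sum_jw_j\|\theta_j-\theta\|^2\ \ge\ \|\hat\theta-\theta\|^2 .$$
Then $Q_x(w)=\|g\|^2-2G+\frac12\|\hat\theta-\theta\|^2+\frac12A$. Compare $w$ with the point mass on the $\theta_j$ nearest to $\theta$, and take expectations:
$$\tfrac12\mathbb E\|\hat\theta-\theta\|^2+\tfrac12\mathbb EA\le2\,\mathbb EG+b .$$
In particular,
$$\mathbb E\|\hat\theta-\theta\|^2\le2\,\mathbb EG+b,\qquad\mathbb EA\le4\,\mathbb EG+2b.\tag{4}$$

Let $Y_j=2\langle g,\theta_j-\theta\rangle-\frac14\|\theta_j-\theta\|^2$. Since $\mathbb Ee^{Y_j/8}=1$, we have $\mathbb E\max_jY_j\le8\ln M$. Also, $2G-A/4=\sum_jw_jY_j\le\max_jY_j$. Together with (4), this gives
$$\mathbb EG\le8\ln M+b/2.\tag{5}$$

*Step 3: the unitary.* The map $T(x)=x+\eta\hat\theta(x)$ is the Lipschitz gradient of a strongly convex function, so it is a bi-Lipschitz bijection. Define $U$ by
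$$(U\xi)(T(x))=\xi(x)\det(I+\eta J(x))^{-1/2}.$$
By the change-of-variables formula, $U$ is unitary. Since $T(x)-(1+\eta)\theta=g+\eta(\hat\theta-\theta)$,
$$\langle\gamma_{(1+\eta)\theta},U\gamma_\theta\rangle=\mathbb E\exp\Big(-\frac\eta2G-\frac{\eta^2}4\|\hat\theta-\theta\|^2+\frac12\ln\det(I+\eta J)\Big).$$

The bounds on $J$ give
$$\ln\det(I+\eta J)\ge\eta\operatorname{tr}J-\tfrac{\eta^2}2\operatorname{tr}J^2\ge(\eta-\eta^2)\operatorname{tr}J.$$
Stein's identity gives $\mathbb E\operatorname{tr}J=\mathbb EG$, so the terms linear in $\eta$ cancel in expectation. By (4), the expected exponent is at least $-\eta^2(\mathbb EG+b/4)$. Jensen's inequality and (5) complete the proof. ∎

*Proof of Theorem 1(b).* For a law $w$ on the nonnegative integers, let
$$|f;w\rangle=\bigoplus_j\sqrt{w(j)}\,\varphi_f^{\otimes j}.$$
Put $t=\langle\varphi_f,\varphi_g\rangle=1-2D(f\ne g)$. Then $\langle f;w|g;w\rangle=\sum_jw(j)t^j$. Also, $\langle f;w|f;w'\rangle$ is the affinity of $w$ and $w'$, whatever $f$ is.

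We use two exact conversions, each given by an equality of Gram matrices.

1. Since $\langle\psi_f,\psi_g\rangle=(1+t)/2$, the family $\psi_f^{\otimes j}$ is equivalent to $|f;\mathrm{Bin}(j,1/2)\rangle$.
2. The family $|f;k+\mathrm{Poi}(\lambda)\rangle$ is equivalent to $\varphi_f^{\otimes k}\otimes\gamma_{2\sqrt\lambda\varphi_f}$, since both have Gram entries $t^ke^{-\lambda(1-t)}$.

Take $k=\lfloor n/4\rfloor$ and $\lambda=n/2-k$. For $i\in\{0,r\}$, the laws $\mathrm{Bin}(n+i,1/2)$ and $k+\mathrm{Poi}(\lambda+i/2)$ have the same mean. Their variances have ratio $1+O((r+1)/n)$. By the local limit theorem, as $n\to\infty$ each is within $o(1)$ in total variation of the rounded normal law with its own mean and variance.

Hence there are $n_0$ and $c_0$, depending only on $\epsilon$, such that the corresponding states $|f;\cdot\rangle$ are within trace distance $\epsilon/3$ whenever $n\ge n_0$ and $r\le c_0n$. If $c_\epsilon$ is small enough, both conditions hold whenever the range of $r$ in the theorem contains a positive integer.

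It remains to turn $\gamma_{\theta_f}$ into $\gamma_{(1+\eta)\theta_f}$ with error $\epsilon/3$, where
$$\theta_f=2\sqrt\lambda\,\varphi_f,\qquad 1+\eta=\sqrt{1+r/(2\lambda)}.$$
Since $\lambda\ge n/4$, we have $\eta\le r/n$.

Haussler's theorem [18] states that, for $0<\delta\le1$, the class $\mathcal C$ has a $\delta$-cover in the distance $D(f\ne g)$ of size at most $e(v+1)(2e/\delta)^v$. Take $\delta=v/n$. Since $\|\theta_f-\theta_g\|^2=16\lambda D(f\ne g)$ and $\lambda\le n/2$, Lemma 4 applies with $b=8v$ and $\ln M=O(v\log(2+n/v))$. The resulting trace distance is at most
$$\eta\sqrt{2(8\ln M+b)}=O\Big(\frac rn\sqrt{v\log(2+n/v)}\Big).$$
This is at most $\epsilon/3$ for small $c_\epsilon$.

The cloner converts its input to the Gaussian form, applies $U$, and converts back. Its error is at most the sum of the three errors above. ∎

### 4.3 Lower Bound

*Proof of Theorem 1(c).* Assume $v\ge7169$. By monotonicity in $n$, we may also assume $n\ge1792$, at the cost of a larger $C$. Put $s=\min\{v-1,4n\}$ and choose $\beta$ as in (3).

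Take a shattered set of $s+1$ points. Let $D$ give mass $1-\beta$ to one of them and mass $\beta/s$ to each of the others. The concepts that label the first point $0$ yield the family of Proposition 1. By (3), $\tau=O(\sqrt n+n/\sqrt v)$, and the claim follows. ∎

## 5 Proofs: Quantum Samples of Discrete Distributions

### 5.1 Upper Bound

For $n>d$, the term $n/\sqrt d$ dominates $R$. Quantum samples are real, so that case follows from Section 6.1. By Lemma 1, the next proposition covers the remaining case.

**Proposition 2.** *For quantum samples on $d$ points and $n\le d$, we have $\epsilon(n,1)\le5\,d^{1/4}/n^{3/4}$.*

*Proof.* Let $\alpha=n/d\le1$, and let $N_y(x)$ count the occurrences of $y$ in the tuple $x$. Use Algorithm 1 with
$$W|x\rangle=|x\rangle\otimes\sum_y\sqrt{N_y(x)+\alpha}\;|y\rangle .$$
This is $\sqrt{2n}$ times an isometry.

Let $\psi$ be the quantum sample of $p$, and take $a=\psi^{\otimes n}$ and $b=\psi^{\otimes(n+1)}$. Let $X_1,X_2,\dots$ be independent draws from $p$, and put
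$$h_j=\sum_y\sqrt{p_y}\,\sqrt{N_y(X_1,\dots,X_j)+\alpha}.$$
Since $\Pi b=b$, we have $c=\mathbb Eh_n$ and $\|B^\dagger b\|^2=\mathbb Eh_n^2$.

*Step 1: the shuffle.* Let $\xi=Wa$, and write $N'_y=N_y(X_1,\dots,X_{n-1})$. Summing over the contents $y,z$ of the last two registers,
$$\langle\xi,S\xi\rangle=\mathbb E\Big[\sum_{y\ne z}\sqrt{p_yp_z(N'_y+\alpha)(N'_z+\alpha)}+\sum_yp_y(N'_y+1+\alpha)\Big]=\mathbb Eh_{n-1}^2+1 .$$
Since $h_{n-1}\le h_n$ and $\|\xi\|^2=2n$, identity (1) gives $\|Ba\|^2\le\mathbb Eh_n^2+3$. Therefore
$$c^2\Delta\le2\operatorname{Var}h_n+3 .$$

*Step 2: the variance.* If $X_n=y$, then $(h_n-h_{n-1})^2\le p_y/(N'_y+1)$. For $p_y>0$, the binomial law of $N'_y$ gives $\mathbb E[1/(N'_y+1)]\le1/(np_y)$. By the Efron–Stein inequality,
$$\operatorname{Var}h_n\le n\,\mathbb E(h_n-h_{n-1})^2\le n\sum_{y:\,p_y>0}\frac{p_y^2}{np_y}=1 .$$

*Step 3: the mean.* Let $N\sim\mathrm{Bin}(n,p_y)$ and $\mu=np_y$. Hölder's inequality gives $\mathbb EN\le(\mathbb E\sqrt N)^{2/3}(\mathbb EN^2)^{1/3}$. Since $\mathbb EN^2\le\mu+\mu^2$,
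$$\mathbb E\sqrt{N+\alpha}\ \ge\ \max\Big\{\sqrt\alpha,\ \frac\mu{\sqrt{1+\mu}}\Big\}\ \ge\ \alpha^{1/4}\sqrt{\mu/2}.$$
For $\mu\le1$, the last inequality follows by taking the geometric mean of the two terms. For $\mu\ge1$, it follows from the second term and $\alpha\le1$.

Multiplying by $\sqrt{p_y}$ and summing gives $c\ge\alpha^{1/4}\sqrt{n/2}$. Hence $\Delta\le5/c^2\le10\sqrt d/n^{3/2}$, and Lemma 2 completes the proof. ∎

### 5.2 Lower Bound

Let $d\ge2^{24}$. The states of Proposition 1 are quantum samples. By Lemma 1, it suffices to choose parameters that use at most $d$ basis states and give $\tau=O(R)$.

**Case 1: $n\le d/16$.** Take
$$q=\lfloor\sqrt{d/n}\rfloor\ge4,\qquad s=qn,\qquad\beta=1.$$
The state $|\bot\rangle$ does not occur, so the family uses $sq\le d$ basis states. We have $\beta n\le s/4$ and
$$\tau^2=\frac{2n}q\le\frac{4n^{3/2}}{\sqrt d}.$$
The condition $32\tau\le n$ is equivalent to $nq\ge2048$. This holds because $nq\ge\sqrt{nd}/2$.

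**Case 2: $n>d/16$.** Use (3) with $s=\lfloor d/4\rfloor$. The family uses $2s+1\le d$ basis states, and $\tau=O(n/\sqrt d)$.

This proves Theorem 2. ∎

## 6 Proofs: Real States

### 6.1 Upper Bound

Use Algorithm 1 with $Wa=a\otimes\Omega$, and take $a=\psi^{\otimes n}$ and $b=\psi^{\otimes(n+2)}$. For real $\psi$, we have $c=d^{-1/2}$ and $B^\dagger b=ca$.

The vector $\Omega$ has the same form in every real orthonormal basis, so we may choose a basis with $e_1=\psi$. Then
$$Ba=d^{-1/2}\Big(e_1^{\otimes(n+2)}+\sum_{y\ge2}\Pi(e_1^{\otimes n}\otimes e_y\otimes e_y)\Big).$$
The terms are orthogonal, and each term of the sum has squared norm $1/\binom{n+2}2$. Thus
$$\Delta=\frac{d-1}{\binom{n+2}2}\le\frac{2d}{n^2}.$$
Lemmas 1 and 2 give $\epsilon(n,1)\le\epsilon(n,2)\le2\sqrt d/n$.

### 6.2 The Exact Optimum

We use the following standard facts about spherical harmonics (see, for example, [15]). Give the sphere its uniform probability measure, and let $H_\ell$ be the space of degree-$\ell$ harmonics, of dimension $d_\ell$.

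- The projector onto $H_\ell$ has kernel $d_\ell P_\ell(\langle\psi,\psi'\rangle)$.
- If $t$ is the inner product of two independent uniform points, then $\mathbb E[P_\ell(t)P_{\ell'}(t)]=\delta_{\ell\ell'}/d_\ell$. A kernel $K(\langle\psi,\psi'\rangle)$ acts on $H_\mu$ as the scalar $\mathbb E[K(t)P_\mu(t)]$.
- We have $tP_0=P_1$, and for $\ell\ge1$,
$$tP_\ell=\frac{\ell+d-2}{2\ell+d-2}P_{\ell+1}+\frac\ell{2\ell+d-2}P_{\ell-1}.$$
- The operator $\mathcal L=-(1-t^2)\partial_t^2+(d-1)t\,\partial_t$ satisfies $\mathcal LP_\ell=\lambda_\ell P_\ell$, where $\lambda_\ell=\ell(\ell+d-2)$.

The recurrence defines a walk $L_j$ on the nonnegative integers with steps $\pm1$, for which
$$t^jP_\mu=\sum_\ell\Pr[L_j=\ell\mid L_0=\mu]\,P_\ell.$$
In particular, $w_j$ is the law of $L_j$ started at $0$. Its support consists of the $\ell\le j$ with the parity of $j$.

**Proposition 3.** *Let $m-n$ be positive and even, and let $A=\sum_\ell\sqrt{w_n(\ell)w_m(\ell)}$. The optimal worst-case fidelity of an $(n,m)$ cloner for real states is $A^2$.*

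*Proof.* The unit vectors $e_{\psi,\ell}=\sqrt{d_\ell}\,P_\ell(\langle\psi,\cdot\rangle)\in H_\ell$ have inner products $P_\ell(\langle\psi,\psi'\rangle)$. So the vectors $\psi^{\otimes j}$ have the same Gram matrix as $\sum_\ell\sqrt{w_j(\ell)}\,e_{\psi,\ell}$. In this representation, the identity map has fidelity $A^2$ for every $\psi$.

For the converse, direct differentiation gives
$$\mathcal Lt^j=\lambda_jt^j-j(j-1)t^{j-2}.\tag{6}$$
Comparing coefficients of $P_\ell$ yields
$$j(j-1)\,w_{j-2}(\ell)=(\lambda_j-\lambda_\ell)\,w_j(\ell).$$
Thus $w_{j-2}/w_j$ is nonincreasing on the support of $w_j$. Define $\kappa=\sqrt{w_n/w_m}$ on the support of $w_n$, and $\kappa=0$ elsewhere. Then $\kappa$ is nonincreasing along the integers with the parity of $n$.

Apply Lemma 3 with uniform $\psi$. For $\ell$ in the support of $w_n$, let $\sigma$ act on $H_\ell$ as the scalar $w_n(\ell)/(d_\ell\kappa(\ell))$. Then $\operatorname{tr}\sigma=A$, and the kernel is
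$$K(t)=t^m\sum_\ell\kappa(\ell)\,d_\ell P_\ell(t).$$
Its eigenvalue on $H_\mu$ is $\mathbb E[\kappa(L_m)\mid L_0=\mu]$.

For odd $\mu$, this eigenvalue is zero by parity. For even $\mu$, run walks from $\mu$ and from $0$ independently until they meet, and together afterwards. They have the same parity, so they cannot cross without meeting. The eigenvalue is therefore at most its value at $\mu=0$, which is $A$. Hence $\|K\|\operatorname{tr}\sigma=A^2$. ∎

### 6.3 Lower Bound

Regard $\lambda_\ell$ as a random variable under $w_j$, with mean $\nu_j$ and standard deviation $s_j$. Its first two moments are the values of $\mathcal Lt^j$ and $\mathcal L^2t^j$ at $t=1$. By (6),
$$\nu_j=j(d-1),\qquad s_j^2=2j(j-1)(d-1).$$

Let $r_0=2\lceil n/\sqrt d\,\rceil$ and $m=n+r_0$. Consider the unit vectors $a=\sqrt{w_n}$ and $b=\sqrt{w_m}$, whose inner product is $A$. Let $\Lambda$ be multiplication by $\lambda_\ell$. The vector $(\Lambda-\nu_n)a$ has norm $s_n$ and is orthogonal to $a$, and likewise for $b$. Therefore
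$$(\nu_m-\nu_n)A=\langle(\Lambda-\nu_n)a,b\rangle-\langle a,(\Lambda-\nu_m)b\rangle\le(s_n+s_m)\sqrt{1-A^2}.$$

Since $r_0/m\ge2/(\sqrt d+2)$ and $d\ge2$,
$$\frac{(\nu_m-\nu_n)^2}{(s_n+s_m)^2}\ge\frac{r_0^2(d-1)}{8m^2}\ge\frac{d-1}{2(\sqrt d+2)^2}\ge\frac1{24}.$$
Hence $A^2\le24/25$. Proposition 3 gives $\epsilon(n,r_0)\ge1/25$, and Lemma 1 completes the proof of Theorem 3. ∎
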